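# Perturbed-History Exploration with Any Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbed-history exploration was proposed as a way to explore with any reward model that can be fit offline, but its regret bounds rely on linear or nearly linear structure. We give a perturbed-history algorithm, `GenPHE`, for an arbitrary class of $N$ models that is accessed only through a least-squares oracle. With $K$ adversarially chosen arms and one fit per round, its $n$-round regret is $\tilde O(d\sqrt{n\log N}+d^2\sqrt K\log N)$, where $d$ is the generalized eluder dimension. Earlier guarantees in this setting either scale as $\sqrt{Kn}$ or need a fit for every arm in every round. For fixed arms, a variant with two fits per round has the same leading term as optimism, $\tilde O(\sqrt{dn\log N})$. With $Q$ fits in total, our regret scales as $\sqrt n+\sqrt{Kn/Q}+n/Q$, and we prove that this dependence on $n$, $K$, and $Q$ is optimal up to logarithmic factors.

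## 1 INTRODUCTION

In a *contextual bandit* [21], an agent repeatedly sees a set of arms, pulls one, and observes a noisy reward. When the arms are many, it must generalize between them through a reward model. In practice, this model is fit by a regression routine that the agent treats as a black box, the *oracle*.

Two exploration strategies work with any such oracle. *Optimism* [5, 6] has regret that depends on the complexity of the model class and not on the number of arms $K$. However, it computes a confidence bound for each arm, and each bound costs a fit. *Inverse gap weighting* [7, 8] needs at most one fit per round. However, it explores by pulling all arms at random, and its regret scales as $\sqrt{Kn}$.

Kveton et al. [1] proposed a third strategy, *perturbed-history exploration (PHE)*, which adds coin-flip pseudo-rewards to the training data. Their aim was to explore with complex models at the cost of one fit per round, and they proved that this works for linear models. Later analyses cover generalized linear models [2, 3] and networks close to their linearization [22], or assume that the perturbed fit is sufficiently spread out [4]. We ask whether pseudo-rewards can drive exploration in every model class, and how many fits this takes.

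We make three contributions. First, we propose `GenPHE`. With one fit per round, its regret scales as $\sqrt n+\sqrt K$ in any finite class of bounded eluder dimension. It needs no convexity, smoothness, known features, or distributional assumption on the arms. Second, in the fixed-arm setting of [1], we match the leading term of optimism. Finally, we prove a lower bound for all algorithms that access the class through the oracle. Together, these results show that in classes of polylogarithmic complexity, $\tilde\Theta(K+\sqrt n)$ fits *in total* are necessary and sufficient for $\tilde O(\sqrt n)$ regret. The usual implementation of optimism makes at least $Kn$.

## 2 SETTING

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The notation $\tilde O$ and $\tilde\Theta$ hides logarithmic factors in $n$ and $K$.

The *model class* $\mathcal F$ is a set of $N$ functions from a set $\mathcal X$ to $[0,1]$. It contains the unknown mean reward $f_*$. In round $t\in[n]$, an adversary who has seen the entire past reveals a set $A_t\subseteq\mathcal X$ of at most $K$ arms. The agent pulls $X_t\in A_t$ and receives $Y_t\in[0,1]$ with conditional mean $f_*(X_t)$. The *expected $n$-round regret* is

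$$R(n)=\mathbb E\sum_{t=1}^n\Big[\max_{x\in A_t}f_*(x)-f_*(X_t)\Big].$$

The agent accesses $\mathcal F$ only through a weighted least-squares oracle, as in [6]. The input is a finite list $\mathcal D$ of triples $(x,y,\omega)$, where $x$ is an arm revealed so far, $y\in\mathbb R$, and $\omega\ge0$. The output is

$$\mathrm{Fit}(\mathcal D)\in\arg\min_{f\in\mathcal F}\sum_{(x,y,\omega)\in\mathcal D}\omega\,(f(x)-y)^2 .$$

The agent can store returned models and evaluate them at any arm.

Let $\mathcal G=\{f-f':f,f'\in\mathcal F\}$. We let $d\ge1$ be any number such that

$$\sum_{\ell=1}^{T}\max_{g\in\mathcal G}\frac{g(x_\ell)^2}{1+\sum_{k<\ell}g(x_k)^2}\le d\tag{1}$$

for all sequences $x_1,\dots,x_T\in\mathcal X$ with $T\le n^2$. This is the *generalized eluder dimension* [12]. One can take $d=O(1+\dim_E(\mathcal F,1/n)\log^2n)$, where $\dim_E$ is the eluder dimension of [5] (Appendix A.9).

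## 3 PERTURBED-HISTORY EXPLORATION

The *history* in round $t$ is $\mathcal H_t=((X_\ell,Y_\ell,1))_{\ell<t}$, and we write $\|g\|_t^2=\sum_{\ell<t}g(X_\ell)^2$. The only tunable parameter is the *call rate* $q>0$. We set

$$\beta=\log(8Nn),\qquad J=\lceil\log_2n\rceil,\qquad\gamma=\sqrt{KJ/q}.$$

`GenPHE` keeps a model $\hat f$ and an *ensemble* $\mathcal M$ of pairs $(g,w)$, where $g\in\mathcal G$ and $w>0$. Their values at the start of round $t$ are $\hat f_t$ and $\mathcal M_t$. The *ensemble variance* and the *bonus* of arm $x$ are

$$v_t(x)=\frac1n+\sum_{(g,w)\in\mathcal M_t}\frac{g(x)^2}{w},\qquad b_t(x)=64\sqrt{\beta v_t(x)}+\gamma\beta v_t(x).$$

**Algorithm 1: `GenPHE` with call rate $q\le1$.**

Initialize $\hat f\gets\mathrm{Fit}(\emptyset)$ and $\mathcal M\gets\emptyset$. In each round $t$:

1. Pull $X_t\in\arg\max_{x\in A_t}\hat f_t(x)+b_t(x)$ and observe $Y_t$.
2. *Refit* with probability $q/2$, *probe* with probability $q/2$, and do nothing otherwise.
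   - **Refit.** Set $\hat f\gets\mathrm{Fit}(\mathcal H_t)$.
   - **Probe.** Draw $j$ uniformly from $[J]$ and set the perturbation scale to $a=2^j\beta$. Put each $x\in A_t$ in a batch $B$ independently with probability
   $$p_x=\min\Big\{1,\ \frac{1}{2^{11}a^2Kv_t(x)}\Big\}.$$
   Draw i.i.d. uniform signs $(Z_x)_{x\in B}$ and compute
   $$\tilde f=\mathrm{Fit}\big(\mathcal H_t\cup\{(x,\,aKZ_x,\,1/K):x\in B\}\big).$$
   The *candidate* is $g=\tilde f-\hat f_t$.
3. If there is a candidate $g$, let $w=\beta+\|g\|_t^2$. *Admit* $(g,w)$ to $\mathcal M$ if $g(x)^2/w>v_t(x)$ for some $x\in A_t$.
4. Remove from $\mathcal M$ every $(g,w)$ with $\beta+\|g\|_{t+1}^2>2w$.

For $q>1$, each round runs up to $\lfloor q\rfloor$ independent probes, stops probing at the first admission, and then refits.

`GenPHE` departs from PHE in [1] in two ways. First, it puts pseudo-rewards on available arms instead of pulled arms. If two models agree on all pulled arms, no perturbation of those rewards can separate them, and a general class has no known basis to pull at the start. Second, it keeps the informative perturbed fits and acts on their spread, instead of acting greedily on the latest one.

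### 3.1 Informal Justification

Take $q=1$ and ignore factors of $d$ and $\beta$. The danger is an arm $x$ whose error $e=|f_*(x)-\hat f_t(x)|$ exceeds its bonus. A fit with one large pseudo-reward at $x$ would expose the error. But finding $x$ by testing one arm at a time takes $K$ fits.

Random signs allow one fit to test many arms. The batch is sampled so that its total ensemble variance is below $e^2$. Because the signs cancel, models that the ensemble already accounts for have a correlation below $e$ with the pseudo-rewards. If $x$ is in the batch, then $f_*$ has a correlation of at least $e$ with constant probability. In that case, the oracle must return a model that the ensemble does not account for.

The term $\gamma\beta v_t(x)$ in the bonus makes the batches large. If $e>b_t(x)$, then $v_t(x)\lesssim e/\gamma$, and $x$ enters the batch with probability about $e^2/(Kv_t(x))\gtrsim\gamma e/K$. The error costs $e$ per round, so each admission costs $K/\gamma$ in regret. The additional bonus costs $\gamma$ per admission. These costs balance at $\gamma=\sqrt K$. Finally, there are only $O(d^2)$ admissions.

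### 3.2 Efficient Implementation

For $q\le1$, `GenPHE` makes at most one oracle call per round after initialization. For any $q$, it makes at most $1+2qn$ calls in expectation. The ensemble has at most $6d$ members (Lemma 2), so choosing an arm takes $O(Kd)$ model evaluations. The norms in step 4 are updated incrementally. The algorithm does not need to know $d$.

### 3.3 Algorithm `GenPHE+`

Suppose that all $A_t$ are subsets of one fixed set of $K$ arms. `GenPHE+` runs `GenPHE` with $q=1$ and also stores an upper bound $U(x)$ for each arm, initially $\infty$. It pulls the arm that maximizes $\min\{\hat f_t(x)+b_t(x),\,U(x)\}$. It then makes one more fit,

$$f_t^+=\mathrm{Fit}(\mathcal H_t\cup\{(X_t,a_0,1)\}),\qquad a_0=\sqrt{\beta n/d},$$

and sets $U(X_t)\gets f_t^+(X_t)+\beta/a_0$.

## 4 ANALYSIS

Section 4.2 proves a regret bound for any method of generating candidates. Section 4.3 applies it to our algorithms, and Section 4.4 gives the lower bound. Proofs that are not given here are in Appendix A.

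### 4.1 Notation

Let $\mathbb P_t$ be the probability conditioned on everything up to and including the reveal of $A_t$. Let

$$L_t(f)=\sum_{\ell<t}(f(X_\ell)-Y_\ell)^2,\qquad D_t=\max_{g\in\mathcal G}\frac{g(X_t)^2}{1+\|g\|_t^2}.$$

By (1), $\sum_{t=1}^nD_t\le d$. Note that $\beta>2$.

An arm $x\in A_t$ is *missed* if $|f_*(x)-\hat f_t(x)|>b_t(x)$. Let $e_t$ be the largest error $|f_*(x)-\hat f_t(x)|$ among missed arms, and let $e_t=0$ if there are none. Then

$$|f_*(x)-\hat f_t(x)|\le b_t(x)+e_t\qquad\text{for all }x\in A_t.\tag{2}$$

The *lifetime* of an ensemble member is the interval of rounds from its admission to its removal, both included. If the member is never removed, its lifetime ends in round $n$.

### 4.2 General Regret Bound

**Theorem 1.** *Consider an algorithm that follows steps 1, 3, and 4 with arbitrary candidates from $\mathcal G$, and admits at most one per round. Let $G_t$ be events that are determined once $A_t$ is revealed. Suppose that $\sum_t\mathbb P(\bar G_t)\le c_1$, and that $e_t\le c_2\,\mathbb P_t(\text{admission in round }t)$ on $G_t$. Then*

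$$R(n)\le800\,d\sqrt{\beta n}+74\,\gamma\beta d^2+36\,c_2d^2+c_1 .$$

The proof uses two deterministic lemmas. Both hold for any sequence of pulled arms.

**Lemma 2 (Ensemble size).** *Each round belongs to at most $6d$ lifetimes.*

**Lemma 3 (Admissions).** *There are at most $18d^2$ admissions, and $\sum_{t=1}^nv_t(X_t)\le37d^2$.*

*Proof of Theorem 1.* Let $x_*$ be an optimal arm in round $t$. By (2) and the choice of $X_t$,

$$f_*(x_*)\le\hat f_t(X_t)+b_t(X_t)+e_t\le f_*(X_t)+2b_t(X_t)+2e_t .$$

We use this bound on $G_t$, and bound the regret by $1$ on $\bar G_t$. By the Cauchy–Schwarz inequality and Lemma 3,

$$\sum_{t}b_t(X_t)\le64\,d\sqrt{37\beta n}+37\gamma\beta d^2 .$$

Moreover, $\sum_t\mathbb E[e_t\mathbf 1\{G_t\}]$ is at most $c_2$ times the expected number of admissions, and thus at most $18c_2d^2$. Adding these bounds proves the claim. ∎

### 4.3 Expected $n$-Round Regret of `GenPHE`

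Our main upper bounds are as follows.

**Theorem 4.** *For any class $\mathcal F$, any adversary, and any $q>0$, the regret of `GenPHE` is*

$$R(n)=O\Big(d\sqrt{\beta n}+d^2\beta\sqrt{KJ/q}+d^2J/q\Big).$$

**Theorem 5.** *With a fixed set of $K$ arms, the regret of `GenPHE+` is*

$$R(n)=O\big(\sqrt{d\beta n}+d^2\beta\sqrt{KJ}\big).$$

The leading term in Theorem 5 is that of optimism [5]. For linear models in $p$ dimensions with parameters on a polynomially fine grid, both $d$ and $\beta$ are $\tilde O(p)$. The leading term is then $\tilde O(p\sqrt n)$, as for `LinPHE` [1]. Theorem 4 allows changing arms and loses a factor of $\sqrt d$ in the leading term.

We prove Theorem 4 by finding $c_1$ and $c_2$ in Theorem 1. The first lemma is standard.

**Lemma 6 (Least-squares concentration).** *Let $E_t$ be the event that*

$$L_s(f)-L_s(f_*)\ge\tfrac12\|f-f_*\|_s^2-\beta\qquad\text{for all }s\le t\text{ and }f\in\mathcal F .$$

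*Then $\mathbb P(\bar E_t)\le1/(8n)$.*

We call round $t$ *stale* if $\|f_*-\hat f_t\|_t^2>4\beta$. Let $G_t$ be the event that $E_t$ occurs and round $t$ is not stale.

**Lemma 7 (Stale rounds).** *$\sum_t\mathbb P(\bar G_t)\le1+6d(1+1/q)$.*

The next lemma is the key step. It replaces the anti-concentration bound of [1], and uses no property of $\mathcal F$ other than its size.

**Lemma 8 (Discovery).** *Let $c=11J(1+2^{15}\beta K/\gamma)$. On $G_t$, a single probe in round $t$ leads to an admission with conditional probability at least $e_t/c$.*

*Proof of Theorem 4.* Lemma 7 gives $c_1=1+6d(1+1/q)$. Now suppose that $G_t$ occurs. For $q\le1$, Lemma 8 shows that the admission probability is at least $qe_t/(2c)$. For $q>1$, it is at least

$$1-(1-e_t/c)^{\lfloor q\rfloor}\ge\tfrac12\min\{1,\,qe_t/(2c)\}.$$

Since $e_t\le1$, we can take $c_2=2+4c/q$ in both cases. Theorem 1 gives

$$R(n)=O\Big(d\sqrt{\beta n}+\gamma\beta d^2+\frac{d^2\beta KJ}{q\gamma}+\frac{d^2J}{q}+d^2\Big).$$

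The first term dominates the last if $d\le\sqrt n$, and exceeds $n$ otherwise. So the last term can be dropped. Substituting $\gamma$ completes the proof. ∎

### 4.4 Lower Bound

A *$Q$-call agent* is any agent that makes at most $Q$ oracle calls in expectation on every instance, where $Q\ge1$ is an integer. It may choose its training data adaptively and use unlimited computation. Thus this definition covers reward perturbation, bootstrapping, and ensembles of fits.

**Theorem 9.** *There are universal constants $C,c_0>0$ such that the following hold for every $Q$-call agent.*

*(a) If $K\ge2$ and $\min\{n,K/Q\}\ge C\log K$, then there is an instance with $K$ fixed arms, $N\le K^4+1$, and eluder dimension at most $C\log^2K$ at all scales, on which*

$$R(n)\ge c_0\min\{n,\sqrt{Kn/Q}\}.$$

*(b) There is an instance with two changing arms and $N\le2$ on which $R(n)\ge\frac18\lfloor n/(64Q)\rfloor$.*

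Optimism has $\tilde O(\sqrt n)$ regret on these instances. So the loss is due only to the limit on oracle calls.

**Corollary 10.** *Let $K,Q\ge2$, and let $C'$ be a sufficiently large constant. Over instances with $d+\log N\le C'\log^4(nK)$, the minimax regret of $Q$-call agents is*

$$\tilde\Theta\Big(\min\Big\{n,\ \sqrt n+\sqrt{Kn/Q}+n/Q\Big\}\Big).$$

*Proof.* The upper bound is Theorem 4 with $q=Q/(4n)$. The standard two-point argument gives $\Omega(\sqrt n)$ regret with two arms and two known models [21]. The other two terms follow from Theorem 9 and Appendix A.9. If the condition in (a) fails, then $\min\{n,\sqrt{Kn/Q}\}\le\sqrt{Cn\log K}$, and the two-point bound suffices for that term. ∎

## 5 RELATED WORK

The table compares guarantees for general classes with adversarial arms, up to logarithmic factors. The second row applies [7] to the least-squares predictor, whose cumulative squared error is $O(d\beta)$.

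| Algorithm | Fits per round | Regret |
|---|---|---|
| Optimism [5, 6] | at least $K$ | $\sqrt{d\beta n}$ |
| Inverse gap weighting [7] | $1$ | $\sqrt{Kd\beta n}$ |
| `GenPHE` | $1$ | $d\sqrt{\beta n}+d^2\beta\sqrt K$ |
| Lower bound (polylogarithmic $d,\beta$) | $1$ | $\min\{n,\sqrt n+\sqrt K\}$ |

With i.i.d. contexts, regret $\tilde O(\sqrt{K\beta n})$ needs only logarithmically many fits [8]. The dependence on $K$ can be removed with known action features [10], or by solving a design problem over the class at each context [9]. Theorem 9(a) shows that some such additional access is necessary when $Q\ll K$. With fixed arms, storing confidence bounds as in Section 3.3 already gives regret $O(\sqrt{d\beta n}+K)$. Our probes reduce $K$ to $\sqrt K$, which is the optimal power.

Among perturbation methods, the closest to ours is that of Ishfaq et al. [4]. It applies to classes of bounded eluder dimension, but assumes anti-concentration of the perturbed fit. Lemma 8 needs no such assumption. For linear models with fixed arms, Gopalan [11] attains the minimax regret by randomized exploration, and we do not improve on that special case.

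We borrow several ideas. Ensembles of noise-trained models approximate posteriors and elliptical bonuses in linear bandits [15, 23]. Our admission rule resembles barycentric spanners [14] and sensitivity sampling [13], except that it selects models instead of data points. Random directions are a classical way to turn linear optimization into norm maximization [16]. Confidence bounds from one fictitious example appear in [6].

Hazan and Koren [17] proved oracle lower bounds for online learning. Brukhim et al. [18] showed that bandit learning can be computationally hard even when fitting is easy. Theorem 9 gives a rate for every call budget, and Theorem 4 matches it.

## 6 CONCLUSIONS

Coin-flip pseudo-rewards can drive exploration in any finite class of bounded eluder dimension. A budget of $Q$ perturbed fits reduces the effective number of arms from $K$ to $K/Q$, and no other use of the oracle does better in the worst case.

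Our bounds are tight in $n$, $K$, and $Q$, but we do not show that they are tight in $d$ and $\beta$. In particular, we do not know whether the extra $\sqrt d$ for changing arms is necessary. Our constants are conservative, and we have not evaluated the algorithms empirically. The analysis also assumes an exact oracle and a realizable class.

## A PROOFS

### A.1 Proof of Lemma 2

Let $(g_1,w_1),\dots,(g_m,w_m)$ be members whose lifetimes share a round, in order of admission. Then $m\le n$. Let $z_j$ be an arm that triggered the admission of member $j$, and let $s_j=g_j(z_j)^2/w_j$. All members $i<j$ were in the ensemble at that time. Therefore,

$$1\ge s_j>\frac1n+\sum_{i<j}\frac{g_i(z_j)^2}{w_i}.$$

Let $n_j=\lfloor1/s_j\rfloor$, so that $n_j\le n$ and $1/2\le n_js_j\le1$. Define $r_i=\sum_{j>i}n_jg_i(z_j)^2/w_i$. Exchanging the order of summation gives $\sum_ir_i\le\sum_jn_js_j\le m$.

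Now apply (1) to these arms in *reverse* order: $n_m$ copies of $z_m$, then $n_{m-1}$ copies of $z_{m-1}$, and so on. This sequence has length at most $n^2$. At each copy of $z_i$, choose $g=g_i$. The denominator in (1) is then at most

$$1+w_ir_i+w_in_is_i\le w_i(2+r_i).$$

So the copies of $z_i$ contribute at least $n_is_i/(2+r_i)$. By Jensen's inequality,

$$d\ge\sum_{i=1}^m\frac1{2(2+r_i)}\ge\frac m6 .\qquad∎$$

### A.2 Proof of Lemma 3

Let $(g,w)$ have lifetime $I$. For every $t\in I$, we have $\beta+\|g\|_t^2\le2w$. Hence

$$\sum_{t\in I}g(X_t)^2\le w+1\le2w.\tag{3}$$

If the member is removed, then this sum exceeds $w$, and so $\sum_{t\in I}D_t>1/2$.

Among the removed members, select one whose lifetime ends first, say in round $t$. Every lifetime that starts by round $t$ contains $t$, so there are at most $6d$ such lifetimes. Discard these members and repeat. The selected lifetimes are disjoint and $\sum_tD_t\le d$, so there are at most $2d$ selections. The remaining members are never removed, and their lifetimes all contain round $n$.

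Thus there are at most $6d(2d+1)\le18d^2$ admissions. By (3), each member contributes at most $2$ to $\sum_tv_t(X_t)$. So this sum is at most $1+36d^2\le37d^2$. ∎

### A.3 Proof of Lemma 6

Fix $f$, and let $\delta_\ell=f(X_\ell)-f_*(X_\ell)$ and $\eta_\ell=Y_\ell-f_*(X_\ell)$. Then

$$L_s(f)-L_s(f_*)=\sum_{\ell<s}(\delta_\ell^2-2\delta_\ell\eta_\ell).$$

By Hoeffding's lemma, $\exp\big[\sum_{\ell<s}(2\delta_\ell\eta_\ell-\delta_\ell^2/2)\big]$ is a supermartingale. By Ville's inequality, it ever exceeds $e^\beta$ with probability at most $e^{-\beta}$. A union bound over $\mathcal F$ completes the proof. ∎

### A.4 Proof of Lemma 7

Let $t_1<t_2<\cdots$ be the refit rounds and let $t_0=1$. The model $\hat f_{t_k}$ was fit to $\mathcal H_{t_{k-1}}$. On $E_{t_k}$, its error $g=f_*-\hat f_{t_k}$ therefore satisfies $\|g\|_{t_{k-1}}^2\le2\beta$.

Suppose that round $t_k$ is also stale, and let $s\le t_k$ be the first round with $\|g\|_s^2>4\beta$. Then

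$$\sum_{\ell=t_{k-1}}^{s-1}D_\ell\ge\frac{2\beta}{1+4\beta}\ge\frac13 .$$

These ranges are disjoint for different $k$. So at most $3d$ refit rounds $t$ are stale and satisfy $E_t$. Given the past, each round is a refit round with probability at least $\min\{q,1\}/2$. Therefore,

$$\sum_t\mathbb P(E_t\text{ occurs and }t\text{ is stale})\le6d(1+1/q).$$

Finally, $\sum_t\mathbb P(\bar E_t)\le1$ by Lemma 6. ∎

### A.5 Proof of Lemma 8

Assume that $e_t>0$. Let $g_*=f_*-\hat f_t$, and let $z$ be a missed arm with $|g_*(z)|=e_t$. Since $64/\sqrt n<e_t\le1$, there is $j\in[J]$ such that $a=2^j\beta$ satisfies

$$2\beta/a\le e_t<4\beta/a .$$

This scale is drawn with probability $1/J$, and we condition on it. The inequality $b_t(z)<e_t$ has two consequences,

$$\sqrt{v_t(z)}<\frac{\sqrt\beta}{16a},\qquad v_t(z)<\frac{e_t}{\gamma\beta}.\tag{4}$$

By the second, and because $a<4\beta/e_t$ and $e_t\le1$,

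$$p_z\ge\min\Big\{1,\frac{\gamma e_t}{2^{15}\beta K}\Big\}\ge\frac{e_t}{1+2^{15}\beta K/\gamma}.\tag{5}$$

Let $B'=B\setminus\{z\}$ and $S(h)=\sum_{x\in B}Z_xh(x)$. Consider three events:

1. $z\in B$ and $\sum_{x\in B'}v_t(x)\le2^{-9}a^{-2}$.
2. $S(g_*)\ge e_t$.
3. $\sum_{x\in B'}Z_xh(x)\le\big(2\beta\sum_{x\in B'}h(x)^2\big)^{1/2}$ for all $h=f-\hat f_t$ with $f\in\mathcal F$.

The sum in the first event has mean at most $2^{-11}a^{-2}$ and is independent of whether $z\in B$. By Markov's inequality, that event has probability at least $3p_z/4$.

Now fix $B\ni z$. The second event has probability at least $1/4$, because $Z_zg_*(z)=e_t$ with probability $1/2$ and the rest of the sum is independent and symmetric. By Hoeffding's inequality, the third event fails with probability at most $Ne^{-\beta}\le1/8$.

So the right scale and all three events occur with probability at least $3p_z/(32J)$. By (5), this is at least $e_t/c$. It remains to show that they force an admission.

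Up to a constant, the oracle minimizes

$$L_t(f)+\frac1K\sum_{x\in B}f(x)^2-2aS(f),$$

and the middle term lies in $[0,1]$. Let $g=\tilde f-\hat f_t$. Comparing $\tilde f$ with $f_*$ and using $E_t$, we get

$$\tfrac12\|\tilde f-f_*\|_t^2\le\beta+1+2a\,(S(g)-S(g_*)).$$

Since the round is not stale, $\|g\|_t^2\le2\|\tilde f-f_*\|_t^2+8\beta$. Also $8aS(g_*)\ge8ae_t\ge16\beta$. Therefore,

$$w=\beta+\|g\|_t^2\le13\beta+4+8aS(g)-16\beta\le8aS(g).$$

As $w\ge\beta$, it follows that

$$\frac{S(g)}{\sqrt w}\ge\frac{\sqrt\beta}{8a}.\tag{6}$$

Suppose that $g$ is not admitted. Then $g(x)^2\le wv_t(x)$ for all $x\in A_t$. By the first and third events and (4),

$$\frac{S(g)}{\sqrt w}\le\sqrt{v_t(z)}+\Big(2\beta\sum_{x\in B'}v_t(x)\Big)^{1/2}<\frac{\sqrt\beta}{16a}+\frac{\sqrt\beta}{16a}.$$

This contradicts (6). ∎

### A.6 Proof of Theorem 5

Let $\delta=f_t^+-f_*$. On $E_t$, comparing $f_t^+$ with $f_*$ gives

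$$\tfrac12\|\delta\|_t^2\le\beta+1+2a_0\delta(X_t).$$

This has two consequences. First, $\delta(X_t)\ge-\beta/a_0$. Second,

$$\delta(X_t)^2\le D_t(1+\|\delta\|_t^2)\le4D_t(\beta+a_0\delta(X_t)),$$

and so $\delta(X_t)\le\max\{\beta/a_0,\,8a_0D_t\}$. Thus the value stored in round $t$ satisfies

$$0\le U(X_t)-f_*(X_t)\le2\beta/a_0+8a_0D_t.\tag{7}$$

On $G_t$, (7) holds for all earlier rounds. Together with (2), it shows that the optimal mean reward exceeds the index of $X_t$ by at most $e_t$. There are two cases.

If $X_t$ is pulled for the first time, its regret is at most $2b_t(X_t)+2e_t$. There are at most $K$ such rounds. By Lemma 3, their bonuses sum to $O(d\sqrt{\beta K}+\gamma\beta d^2)$.

If $X_t$ was last pulled in round $\ell$, its regret is at most $2\beta/a_0+8a_0D_\ell+e_t$. Each $\ell$ is used at most once. So the first two terms sum to at most $2\beta n/a_0+8a_0d=10\sqrt{d\beta n}$.

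Lemmas 2, 3, and 6–8 do not depend on how the arm is chosen. As in Theorem 4, the terms $e_t$ and the rounds outside $G_t$ contribute $O(d^2\beta\sqrt{KJ}+d^2J)$. Since $J=O(\beta)$, the claim follows. ∎

### A.7 Proof of Theorem 9(a)

By taking $C$ large, we may assume that $K$ is large. Let

$$\alpha=\frac1{100\sqrt n},\qquad\rho^2=\min\Big\{n,\frac K{200Q}\Big\},\qquad\tau=4\sqrt{\log K}.$$

For large $C$, we have $\rho\ge4\tau$.

**The instance.** The arms are $[K]$, and $u_i$ is the $i$-th standard basis vector. Draw $m_0,\dots,m_{K^4}$ independently from $\mathcal N(0,I_K)$, and draw $i_*$ uniformly from $[K]$. The class consists of the *decoys* $f_j=\frac12+\alpha m_j$ for $j\ge1$ and the true model

$$f_*=\tfrac12+\alpha(m_0+\rho u_{i_*}).$$

Rewards are Bernoulli. The oracle breaks ties in a fixed order, with $f_*$ last.

We claim that the following properties hold jointly with probability at least $0.99$.

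- **(P1)** All entries of all $m_j$ lie in $[-\tau,\tau]$.
- **(P2)** Every set of the form $\{y:\sum_i(\lambda_iy_i^2+\lambda_i'y_i)<\lambda''\}$ with standard Gaussian measure at least $1/(3K^2)$ contains some $m_j$ with $j\ge1$.
- **(P3)** The eluder dimension of the class is $O(\log^2K)$ at all scales.

Property (P1) follows from a union bound. It puts all models in $[1/4,3/4]$, and gives each arm other than $i_*$ a gap of at least $\alpha\rho/2$.

For (P2), we use the $\varepsilon$-net theorem [19]. It says that $O((V\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ i.i.d. samples meet every set of measure at least $\varepsilon$ in a family of VC dimension $V$, with probability at least $1-\delta$. Our sets are halfspaces in the variables $(y_i^2,y_i)$, so $V\le2K+1$. Thus $O(K^3\log K)$ samples suffice.

For (P3), let $k=\lceil128\log_2K\rceil$. Given a set $S$ of $k$ arms, call distinct indices $j$ and $j'$ *close* if $\sum_{i\in S}(m_j(i)-m_{j'}(i))^2\le4\tau^2$. A standard normal $\xi$ satisfies $\mathbb E\,e^{-(\xi-y)^2/2}\le2^{-1/2}$ for every $y$. So, given $m_{j'}$, the pair is close with probability at most $e^{2\tau^2}2^{-k/2}\le K^{-32}$.

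Suppose that at least $2k$ indices belong to close pairs. By two-coloring a spanning forest of the closeness graph, we find $k$ indices that each have a close partner outside these $k$. Given the partners, the $k$ closeness events are independent. A union bound over $S$, the indices, and their partners bounds the probability by $K^kK^{10k}K^{-32k}$. Hence, with high probability, every $S$ has fewer than $2k^2$ close pairs.

Now take an $\varepsilon$-eluder sequence, as defined in Appendix A.9. Its arms are distinct, and so are its witnessing pairs of models. Delete $i_*$ if it appears. On the remaining arms, each witness equals some $\alpha(m_j-m_{j'})$, so $\varepsilon<2\alpha\tau$ by (P1). Every witness after the $k$-th is therefore a close pair for the first $k$ arms. The length is at most $1+k+2k^2$, which proves (P3).

Fix decoys for which (P1)–(P3) hold with probability at least $0.99$ over $m_0$. Call $\theta=(m_0,i_*)$ *valid* if they hold.

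**One call rarely reveals $f_*$.** Fix an oracle input, and let $\Lambda(y)$ be the loss of the function $\frac12+\alpha y$. The input is a *hit* if $m_0+\rho u_{i_*}$ lies in the convex set

$$\mathcal C=\{y:\Lambda(y)<\min_{j\ge1}\Lambda(m_j)\}.$$

The oracle returns a decoy unless the input is a hit.

Let $\psi(u)=\mathbb P(m_0+u\in\mathcal C)$. The set $\mathcal C$ contains no $m_j$ with $j\ge1$, so $\psi(0)<1/(3K^2)$ by (P2). Marginals of log-concave functions are log-concave [20], and thus $\psi$ is log-concave.

Let $I=\{i:\psi(\rho u_i)\ge1/K\}$ and suppose that $|I|\ge\rho^2$. The average $\bar u$ of the vectors $\rho u_i$ over $i\in I$ has $\|\bar u\|^2\le1$. By log-concavity, $\psi(\bar u)\ge1/K$. The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives

$$K^{-2}\le\psi(\bar u)^2\le e^{\|\bar u\|^2}\psi(0)<K^{-2},$$

which is a contradiction. Hence $|I|<\rho^2$, and the input is a hit with probability at most $(\rho^2+1)/K\le2\rho^2/K$.

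**Rewards reveal little.** Halt the agent if it attempts more than $10Q$ calls, and let the oracle minimize over the decoys only. Let $P_0$ be the law of the transcript when rewards are fair coins. Let $P_\theta$ be its law when rewards have means $f_*$. Let $W_\theta$ be the event that no call is a hit and $i_*$ is pulled at most $n/2$ times.

The law $P_0$ does not depend on $\theta$. Therefore,

$$\mathbb E_\theta\,P_0(\bar W_\theta)\le10Q\cdot\frac{2\rho^2}K+\frac2K\le0.1+\frac2K .$$

Let $T_i$ be the expected number of pulls of arm $i$ under $P_0$. For valid $\theta$, the chain rule gives

$$\mathrm{KL}(P_0\,\|\,P_\theta)\le6\sum_iT_i\,(f_*(i)-\tfrac12)^2 .$$

The mean of the right side over $\theta$ is at most $6n\alpha^2(1+\rho^2/K)\le0.0012$. By Pinsker's and Jensen's inequalities,

$$\mathbb E_\theta\big[\mathbf 1\{\theta\text{ is valid}\}\,P_\theta(W_\theta)\big]\ge0.99-0.1-2/K-0.03\ge0.8 .$$

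Fix a valid $\theta$ with $P_\theta(W_\theta)\ge0.8$. On $W_\theta$, the true oracle and the decoy oracle give the same answers. By Markov's inequality, the original agent exceeds $10Q$ calls with probability at most $0.1$. So it pulls $i_*$ at most $n/2$ times with probability at least $0.7$. It follows that

$$R(n)\ge0.7\cdot\frac n2\cdot\frac{\alpha\rho}2=\Omega(\rho\sqrt n).\qquad∎$$

### A.8 Proof of Theorem 9(b)

Let $s=\lfloor n/(64Q)\rfloor$ and assume that $s\ge1$. Each round offers two new arms. Form $64Q$ disjoint blocks of $s$ consecutive rounds, and choose one uniformly at random. Outside this block, $f_*=1/2$. In each round of the block, $f_*$ assigns the values $0$ and $1$ to the two arms in an independent, uniformly random order. The class is $\{f_0,f_*\}$ with $f_0\equiv1/2$. Ties favor $f_0$, and rewards are Bernoulli.

Modify the agent so that it stops calling the oracle after $8Q$ calls, and acts arbitrarily if it needs another. Consider a reference run in which rewards are fair coins and the oracle always returns $f_0$. This run is independent of the chosen block. Until the first call made after the block begins, the actual run has the same law as the reference run.

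In the reference run, a call falls in the block with probability at most $1/8$. At least $s/2$ rewards in the block are zero with probability at least $1/2$. In the actual run, each such zero is one unit of regret. The modification changes the run with probability at most $1/8$. So the original agent has regret at least $s/2$ with probability at least $1/4$. Averaging over instances proves the claim. ∎

### A.9 Relation to the Eluder Dimension

An *$\varepsilon$-eluder sequence* is a sequence of arms $x_\ell$ with witnesses $g_\ell\in\mathcal G$ such that $|g_\ell(x_\ell)|>\varepsilon$ and $\sum_{k<\ell}g_\ell(x_k)^2\le\varepsilon^2$. The eluder dimension $d_E=\dim_E(\mathcal F,1/n)$ is the largest length of such a sequence over $\varepsilon\ge1/n$. The following argument is standard [5, 13].

Let $g_\ell$ attain the maximum in term $\ell$ of (1). The terms with $|g_\ell(x_\ell)|\le1/n$ sum to at most $1$. Split the rest into $O(\log^2n)$ dyadic groups, in which $|g_\ell(x_\ell)|\in(\varepsilon,2\varepsilon]$ and the denominator lies in $[W,2W)$.

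Within a group, process the indices in order. Put each $\ell$ in the first bucket on whose arms $g_\ell$ has squared norm at most $\varepsilon^2$. At most $2W/\varepsilon^2+1$ buckets are used, and each is an $\varepsilon$-eluder sequence. The group therefore contributes at most $(2W/\varepsilon^2+1)\,d_E\cdot4\varepsilon^2/W\le12d_E$. ∎
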